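# CONTINUOUS EQUIVARIANT LEARNING WITH ONE FRAME PER FOUR DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous weighted frame symmetrizes a network at the price of one evaluation per atom. For $n$ labeled vectors spanning $\mathbb R^d$, the least possible number of atoms is known to be linear in $n$. What is the coefficient? The existing bounds place it between $1/2$ and $d$ for odd $d$, and between $1$ and $d$ for even $d$. We show that it is $d/4$ up to an additive error below $1/2$, for every $d\ge3$ and for both $\mathrm{SO}(d)$ and $\mathrm O(d)$. For rotations with $d\ge5$, our two bounds are asymptotically within a factor $8/7$. The main step is the upper bound, which must overcome obstructions at the prime $2$. We show in complex cobordism that merging atoms cancels almost all of them, and then use the nilpotence theorem to obtain frames.

## 1 INTRODUCTION

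Frame averaging runs an arbitrary network in several input-dependent coordinate systems and combines the results (Puny et al., 2022). With input-dependent weights, it can also preserve continuity (Dym et al., 2024). Its cost is the number of coordinate systems used.

Let $\mathcal M^{\rm fr}_{d,n}$ be the space of real $d\times n$ matrices of rank $d$, and let $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$ act on the left. Write $\mathcal P_{\le k}(G)$ for the probability measures on $G$ with at most $k$ atoms, with the weak topology and the left translation action. The number $\mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})$ is the least $k$ for which there is a continuous $G$-map $\mathcal M^{\rm fr}_{d,n}\to\mathcal P_{\le k}(G)$. The main theorem of Anonymous (2027) states that

$$1+\lfloor (n-d)/2\rfloor\le \mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})\le d(n-d)+1,\tag{1}$$

with lower bound $n-d+1$ when $d$ is even. These bounds differ by a factor of $d$ or $2d$. We determine the coefficient of $n$ up to an absolute additive constant.

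For $d\ge3$, let $m\ge 0$ be the largest integer with $2^{m+2}-2m-1\le d$, and put

$$\lambda_d=4-2^{-m}.$$

Thus $\lambda_d$ reaches $3,\ 7/2,\ 15/4,\ 31/8$ at $d=3,\ 5,\ 11,\ 25$.

**Theorem 1 (About $dn/4$ frames are necessary and sufficient).** *Let $n>d\ge2$ and $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$.*

*(a) We have*

$$1+\Big\lfloor\frac d2\Big\rfloor\Big\lfloor\frac{n-d}2\Big\rfloor\le\mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})\le 2+2\Big\lfloor\frac{d(n-d)}4\Big\rfloor .$$

*For $\mathrm{SO}(d)$, the upper bound can be replaced by $1+\lfloor d(n-d)/2\rfloor$.*

*(b) Fix $d\ge3$. Put $d'=d$ for $\mathrm O(d)$ and $d'=2\lfloor d/2\rfloor$ for $\mathrm{SO}(d)$. Then*

$$\frac{\lfloor d/2\rfloor}{2}\le\liminf_{n\to\infty}\frac{\mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})}{n}\le\limsup_{n\to\infty}\frac{\mathrm{wfr}_G(\mathcal M^{\rm fr}_{d,n})}{n}\le\frac{d'}{\lambda_d}<\frac{d'}4+\frac12 .$$

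Table 1: Intervals for the coefficient of $n$.

| $d$ | Anonymous (2027) | Theorem 1, $\mathrm{SO}(d)$ | Theorem 1, $\mathrm O(d)$ |
|---|---|---|---|
| 3 | $[1/2,\ 3]$ | $[1/2,\ 2/3]$ | $[1/2,\ 1]$ |
| 4 | $[1,\ 4]$ | $[1,\ 4/3]$ | $[1,\ 4/3]$ |
| 5 | $[1/2,\ 5]$ | $[1,\ 8/7]$ | $[1,\ 10/7]$ |
| 6 | $[1,\ 6]$ | $[3/2,\ 12/7]$ | $[3/2,\ 12/7]$ |
| 12 | $[1,\ 12]$ | $[3,\ 16/5]$ | $[3,\ 16/5]$ |

**Connectivity gives one half.** The space $\mathcal P_{\le k}(\mathrm{SO}(d))$ is $(2k-2)$-connected, so each atom pays for two dimensions of the orbit space. This gives the upper bound in (a). After inverting $2$, each atom pays for four. The difficulty in (b) is the $2$-torsion between these two ranges, which comes from $\pi_1\mathrm{SO}(d)=\mathbb Z/2$.

**Merging atoms cancels the torsion.** We study the obstruction in complex cobordism, after adjoining ratios so that certain coefficients have a greatest common divisor $\theta$. For one atom, the obstruction falls short of the desired divisibility by a factor $\theta$. Since atoms are unordered, squares vanish in the mod $2$ homology of the measure spaces. When $k$ is a power of two, this returns $k-1$ of the $k$ missing factors. The group $\mathrm{SO}(d)$ accommodates the argument for the first $m+1$ coefficients, and the remaining ones cost $2^{-m}$.

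**Scope.** Our upper bounds are existence results. They give neither explicit probes nor a rate of convergence in (b). The inputs are labeled and have full rank.

## 2 RELATED WORK

**Continuous weighted frames.** Dym et al. (2024) introduced continuous weighted frames and constructed ones of size $O(n^{d-1})$ for rotations. The closest work is Anonymous (2027), which proves (1) using Wronskian probes and characteristic classes. We keep its lower-bound method and supply a longer nonzero product. Our upper bounds do not use its probes.

**Probabilistic sectional category and barycenters.** Sections with values in finitely supported measures were introduced by Knudsen & Weinberger (2024) and Dranishnikov & Jauhari (2024). The rational cup-length bound is due to Daundkar & García-Calcines (2026). The connectivity of the measure spaces follows from Kallel (2008) and Kallel & Karoui (2011). Part (a) is a short consequence of these results. The new arguments are in part (b).

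**Euler classes and nilpotence.** Stolz (1989) and Meyer (1998) constructed equivariant maps by combining stable cohomotopy Euler classes with the Adams spectral sequence. We follow that general strategy, with the obstruction theory as stated by Klein & Williams (2007). We need the Hopkins–Smith form of the nilpotence theorem of Devinatz et al. (1988), recorded by Mathew (2018). Burklund (2022) used it in a related way to bound torsion exponents. Our gluing step is an elementary case of descent along blow-ups, in the spirit of Bhatt & Scholze (2017).

## 3 FRAMES FROM HIGHLY CONNECTED SPACES

Let $\mathrm{St}_{d,n}$ be the space of $d\times n$ matrices with orthonormal rows. The map $A\mapsto(AA^\top)^{-1/2}A$ retracts $\mathcal M^{\rm fr}_{d,n}$ equivariantly onto it, so we may work on $\mathrm{St}_{d,n}$. The quotient $\mathrm{St}_{d,n}/G$ is a closed manifold of dimension $d(n-d)$.

For a closed subgroup $K\subset G$, a *$(D,k)$-model for $K$* is a compact $(D-1)$-connected $K$-space with a $K$-map to $\mathcal P_{\le k}(G)$. By obstruction theory, every principal $K$-bundle over a complex of dimension at most $D$ maps equivariantly to such a model. Conversely, the universal bundle over a finite $D$-skeleton of $BK$ is a model as soon as it maps equivariantly to $\mathcal P_{\le k}(G)$.

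**Lemma 2 (Joins).** *If $K$ has a $(D,k)$-model, then it has a $(w(D+1)-1,\,wk)$-model for each $w\ge1$. So does every closed $K'\subset G$ containing $K$ with index $w$.*

*Proof.* Let $\mu:Z\to\mathcal P_{\le k}(G)$ be a model. A join of $w$ copies of $Z$ is $(w(D+1)-2)$-connected, and convex combinations map it to $\mathcal P_{\le wk}(G)$. For $K'$, take the join of the spaces $gK\times_KZ$ over the cosets $gK\in K'/K$, and send $[g,z]$ to $g_*\mu(z)$. □

**Lemma 3 (Connectivity).** *For $d\ge2$, the space $\mathcal P_{\le k}(\mathrm{SO}(d))$ is $(2k-2)$-connected.*

*Proof.* The case $k=1$ is clear. For $k\ge2$ and a connected finite complex $X$, the space $\mathcal P_{\le k}(X)$ is simply connected, and its suspension is equivalent to $(\Sigma X)^{\wedge k}/S_k$ (Kallel & Karoui, 2011, Theorems 1.1, 1.3 and 3.6). The latter is $(2k-1)$-connected because $\Sigma X$ is simply connected (Kallel, 2008, Theorem 5.1). Apply the Hurewicz theorem. □

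Let $S$ be the sphere spectrum. For a $K$-space $Z$, define the *Euler class* $e(Z)$ by the cofiber sequence of spectra with $K$-action

$$\Sigma^\infty Z_+\to S\xrightarrow{e(Z)}\widetilde Z .$$

Given a principal $K$-bundle $X\to B$, we say that $e(Z)$ *vanishes on $B$* if the induced section of the associated bundle of spectra is null.

**Lemma 4 (The stable range).** *Let $Z$ be a $(c-1)$-connected $K$-space, and let $X\to B$ be a principal $K$-bundle over a finite complex of dimension at most $2c-1$.*

*(a) A $K$-map $X\to Z$ exists if and only if $e(Z)$ vanishes on $B$.*

*(b) Let $K_0\subset K$ be closed with $\chi(K/K_0)=1$. If there is a $K_0$-map $X\to Z$, then there is a $K$-map.*

*Proof.* Part (a) is Klein & Williams (2007, Corollary 3.4); necessity holds in every dimension. In (b), the Euler class therefore vanishes on $X/K_0$. The transfer of Becker & Gottlieb (1975) is an equivariant stable map $S\to\Sigma^\infty(K/K_0)_+$. Its composite with the collapse has degree $\chi(K/K_0)=1$, so it is an equivalence. Pullback along $X/K_0\to B$ is thus injective, and (a) applies. □

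The following is our main technical result. Let $T\subset\mathrm{SO}(d)$ be the standard maximal torus.

**Theorem 5 (Vanishing over the torus).** *Let $d\ge3$ and $0<\lambda<\lambda_d$. There are arbitrarily large $k$ such that $e(\mathcal P_{\le k}(\mathrm{SO}(d)))$ vanishes on the $\lceil\lambda k\rceil$-skeleton of $BT$.*

Appendix A gives the full proof.

## 4 HOW MANY FRAMES ARE NEEDED?

### 4.1 The bounds at every size

Put $r=\lfloor d/2\rfloor$ and $s=\lfloor(n-d)/2\rfloor$. Suppose that a product of $j$ positive-degree rational classes on $\mathrm{Gr}^+_d(\mathbb R^n)$ is nonzero, and that each factor vanishes on $\mathrm{St}_{d,n}$. Then $\mathrm{wfr}_G\ge j+1$ for both groups (Daundkar & García-Calcines, 2026; Anonymous, 2027, Section 4.2). The Pontryagin class $p_1$ of the tautological bundle vanishes on $\mathrm{St}_{d,n}$. It therefore suffices to show that $p_1^{rs}\ne0$ when $s\ge1$.

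By Borel (1953),

$$H^*(\mathrm{Gr}_{2r}(\mathbb R^{2r+2s});\mathbb Q)=\mathbb Q[p_1,\dots,p_r,\bar p_1,\dots,\bar p_s]/(p\bar p=1),$$

where $p$ and $\bar p$ are the total classes. After halving degrees, this is the cohomology ring of $\mathrm{Gr}_r(\mathbb C^{r+s})$, and $\pm p_1$ corresponds to a Kähler class. Hence $p_1^{rs}\ne0$. Under the standard inclusion, this class is pulled back from $\mathrm{Gr}_d(\mathbb R^n)$. The rational cohomology of $\mathrm{Gr}_d(\mathbb R^n)$ injects into that of its oriented double cover. This proves the lower bounds in Theorem 1.

Lemma 3 gives a $(2k-1,k)$-model for $\mathrm{SO}(d)$. Lemma 2 then gives a $(4k-1,2k)$-model for $\mathrm O(d)$. Choosing the least $k$ for which the first entry is at least $d(n-d)$ completes the proof of Theorem 1(a).

### 4.2 From the torus to the whole group

**Corollary 6 (Models for both groups).** *Fix $d\ge3$ and $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$. As $D\to\infty$, the group $G$ has $(D,k)$-models with $k\le(1/\lambda_d+o(1))D$.*

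*Proof.* Take $\lambda<\lambda_d$ and a large $k$ as in Theorem 5, so that $D_0=\lceil\lambda k\rceil\le4k-3$. Lemmas 3 and 4(a) give a $(D_0,k)$-model for $T$. Let $K_0$ be the normalizer of $T$ in $\mathrm{SO}(d)$, and put $w=[K_0:T]$. By Lemma 2, $K_0$ has a $(wD_0,wk)$-model.

Let $X$ be the universal $\mathrm{SO}(d)$-bundle over a finite skeleton of dimension $D_1=wD_0-\dim\mathrm{SO}(d)$. Then $X/K_0$ has the homotopy type of a complex of dimension at most $wD_0$. So there is a $K_0$-map $X\to\mathcal P_{\le wk}(\mathrm{SO}(d))$. Since $\chi(\mathrm{SO}(d)/K_0)=1$ and $D_1\le4wk-3$, Lemma 4(b) makes $X$ a $(D_1,wk)$-model for $\mathrm{SO}(d)$.

The ratio $D_1/(wk)$ can be made arbitrarily close to $\lambda_d$. Lemma 2 now gives the assertion for all large $D$ and for both groups. □

*Proof of Theorem 1(b).* Corollary 6 with $D=d(n-d)$ gives the upper bound $d/\lambda_d$.

Now let $G=\mathrm{SO}(2r+1)$ and let $Z$ be a model from Corollary 6 with $D=2r(n-2r)$. Put $K_0=\{\mathrm{diag}(g,\det g):g\in\mathrm O(2r)\}$. Deleting the last row is a $K_0$-map $\mathrm{St}_{d,n}\to\mathrm{St}_{2r,n}$. The target is a principal $K_0$-bundle over a manifold of dimension $D$, so it maps equivariantly to $Z$. We have $\chi(G/K_0)=\chi(\mathbb{RP}^{2r})=1$, and $d(n-d)\le2D-1$ for large $n$. Lemma 4(b) gives a $G$-map $\mathrm{St}_{d,n}\to Z$. This proves the bound $d'/\lambda_d$.

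Finally, maximality of $m$ gives $d\le2^{m+3}-4$, so $d2^{-m}<2\lambda_d$. Hence

$$\frac{d'}{\lambda_d}-\frac{d'}4=\frac{d'2^{-m}}{4\lambda_d}<\frac12.\qquad\square$$

## 5 DISCUSSION AND OPEN QUESTIONS

**Constants.** We do not determine the exact coefficient for a fixed $d\ge3$, and we do not claim that $\lambda_d$ is optimal. Is the rational lower bound $\lfloor d/2\rfloor/2$ attained for $\mathrm{SO}(d)$ when $d$ is large?

**Growing dimension.** The gluing argument depends on the rank of $T$. Only Theorem 1(a) applies when $d$ and $n$ grow together.

**Explicit frames.** For even $d$, part (b) improves the upper bound in (1) by a factor between three and four. It would be useful to obtain some of this saving from a formula that can be evaluated efficiently.

## A THEORY DETAILS AND PROOFS

This appendix proves Theorem 5. Throughout, $G=\mathrm{SO}(d)$ with $d\ge3$, and $T=(S^1)^r$ with $r=\lfloor d/2\rfloor$. We work with spectra with $T$-action, that is, parametrized spectra over $BT$. We write $\pi_*X$ for underlying homotopy and $\pi^T_*X=\pi_*(X^{hT})$. A spectrum is *$c$-connective* if $\pi_iX=0$ for $i<c$.

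### A.1 Products and complex cobordism

Let $A_k$ be the target of $e(\mathcal P_{\le k}(G))$. It is $2k$-connective by Lemma 3. It is the suspension spectrum of the one-point compactification of the space of finite nonnegative measures on $G$ with at most $k$ atoms. The Euler class selects the zero measure. Addition of measures gives strictly associative and commutative products $A_k\wedge A_l\to A_{k+l}$. Thus $e(\mathcal P_{\le k}(G))=\gamma^k$, where $\gamma=e(G)$.

These products satisfy

$$a^2=0\qquad\text{for every }a\in H_*(A_k;\mathbb F_2).\tag{2}$$

This is the classical shuffle argument. The class $a$ has positive degree, so exchanging the two halves of a shuffle is a free involution on the terms of its Eilenberg–Zilber square. Strict commutativity makes paired terms equal.

The reduced homology of $G$ with coefficients in $\mathbb Z[1/2]$ vanishes below degree $3$. So $A_1[1/2]$ is $4$-connective. Since $\gamma^k$ factors through $A_1^{\wedge k}$, it vanishes on the $(4k-1)$-skeleton of $BT$ after inverting $2$. The skeleta are finite, so it remains to prove Theorem 5 at the prime $2$. **From now on all spectra are localized at $2$.**

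Give $MU$ the trivial action. Write $[2](t)=\sum_{i\ge0}a_it^{i+1}$ for its $2$-series, and put $v_l=a_{2^l-1}$, so that $v_0=2$. We use the following standard facts (Ravenel, 1986, Chapter 4 and Appendix A2).

- We have $a_i\in(v_0,\dots,v_l)$ for $i<2^{l+1}-1$.
- The ring $MU_*$ is polynomial over $\mathbb Z_{(2)}$ on the $v_l$ with $l\ge1$ and on classes $b_i$ of degree $2i$, where $i+1$ is not a power of two.
- The $b_i$ can be chosen to generate the kernel of $MU_*\to BP_*$. Then $BP\simeq MU/(\text{all }b_i)$ and $H\mathbb F_2\simeq MU/(\text{all }v_l,b_i)$. As a spectrum, $MU$ is a sum of suspensions of $BP$.

Here and below, quotients are iterated cofibers, and infinite quotients are colimits of finite ones.

We have $\pi^T_*MU=MU_*[[x_1,\dots,x_r]]$, where $x_q$ has degree $-2$ and is the Euler class of the $q$-th coordinate character. The Thom isomorphism identifies $MU/(x_1,\dots,x_r)$ with the function spectrum $F(T_+,MU)$. So every $MU$-module $X$ with $T$-action satisfies

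$$\pi_*^T\big(X/(x_1,\dots,x_r)\big)=\pi_*X,\tag{3}$$

and the quotient map induces the forgetful map $\pi^T_*X\to\pi_*X$.

### A.2 Koszul rings

Put $R=MU_*[x_1,\dots,x_r]$. Choose finitely many variables $y$ of degree $0$ or $-2$, some of which may be inverted. Let $\Lambda=MU[y]$, with trivial action. This is an $E_\infty$-algebra over $MU$. For a variable of degree $0$ we use a monoid algebra. For one of degree $-2$ we use the Thom spectrum over $BU\times\mathbb Z_{\le0}$ or $BU\times\mathbb Z$.

Given homogeneous *equations* $f_1,\dots,f_j\in R[y]$, define

$$E=\Lambda/f_1\otimes_\Lambda\cdots\otimes_\Lambda\Lambda/f_j,\qquad \mathcal O_E=R[y]/(f_1,\dots,f_j).$$

We call $E$ a *Koszul ring*. The equations need not form a regular sequence.

The graded ring $\pi^T_*\Lambda$ is a domain concentrated in even degrees. For $f\ne0$, it follows that $\Lambda^{hT}/f$ has an associative unital product up to homotopy, and that $f$ acts on it by a null map (Strickland, 1999, Proposition 3.1 and Lemma 3.2). Extension of scalars gives the same for $\Lambda/f$. For $f=0$ we use the square-zero product. Hence $E$ has a unital $\Lambda$-bilinear product, which need not be commutative. The ideal $(f_1,\dots,f_j)$ acts on $E$ by null maps, so each $\pi^T_*(E\wedge X)$ is an $\mathcal O_E$-module.

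A map $\sigma:S\to X$ is *divisible by $c$ over $E$* if its image in $\pi^T_0(E\wedge X)$ is a multiple of $c$. Equivalently, it maps to zero in $\pi_0^T(E/c\wedge X)$. All ring elements below are homogeneous.

**Lemma 7 (Change of equations).** *Let $E$ and $E'$ be Koszul rings.*

*(a) If $c_1,\dots,c_i$ vanish in $\mathcal O_E$, then $E\to E/(c_1,\dots,c_i)$ has a $\Lambda$-linear retraction.*

*(b) Let $\phi:\mathcal O_E\to\mathcal O_{E'}$ be a map of graded $R$-algebras. If $\sigma$ is divisible by $c$ over $E$, then it is divisible by $\phi(c)$ over $E'$.*

*(c) Suppose that $c$ divides $x_1,\dots,x_r$ and $c_1,\dots,c_i$ in $\mathcal O_E$. If $w\in\pi^T_*(E\wedge X)$ maps to zero in $\pi_*(E/(c_1,\dots,c_i)\wedge X)$, then $w$ is a multiple of $c$.*

*Proof.* (a) Each successive quotient is the cofiber of a null map.

(b) Form $E''$ from $E'$ by adjoining the variables $y$ of $E$ and the equations $y=\phi(y)$. The map $E'\to E''$ is an equivalence. Indeed, after each variable is adjoined, $y-\phi(y)$ is injective on underlying homotopy, and its cokernel is the previous homotopy. For an inverted variable this uses that $\phi(y)$ is a unit.

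The equations of $E$ vanish in $\mathcal O_{E''}$. By (a) there is an $MU$-linear map

$$E\to E''/(f_1,\dots,f_j)\to E''\simeq E'$$

that preserves the unit. Apply this construction to $E/c$ and $E'/\phi(c)$.

(c) By (3), $w$ maps to zero modulo $(x_1,\dots,x_r,c_1,\dots,c_i)$. By (a), $E/c$ is a retract of its quotient by these elements. So $w$ maps to zero modulo $c$. □

### A.3 Odd-degree classes in rotation groups

Put $G_{-1}=\mathrm{SO}(2)$ and $G_l=\mathrm{SO}(2^{l+2}-2l-1)$ for $l\ge0$. Thus $G_{-1}\subset\dots\subset G_m\subset G$. Let $P_l=MU/(v_0,\dots,v_{l-1})$, with $P_0=MU$. The next lemma is nonequivariant.

**Lemma 8 (Odd classes become torsion).** *For $l\ge0$, the element $v_l$ annihilates the image of $(P_l)_{\rm odd}(G_{l-1})\to(P_l)_{\rm odd}(G_l)$.*

*Proof.* For $l=0$, the source is generated by the circle, which has order two in $\pi_1\mathrm{SO}(3)$.

Let $l\ge1$, $h=2^l-l$ and $h'=h+2^l-1$. Then $G_{l-1}=\mathrm{SO}(2h+1)$ and $G_l=\mathrm{SO}(2h'+1)$. Products of two reflections give compatible maps $\mathbb{RP}^{2h}\to G_{l-1}$ and $\mathbb{RP}^{2h'}\to G_l$.

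Let $z_j\in MU_{2j+1}(\mathbb{RP}^{2j+1})$ be the standard lens space class. The Conner–Floyd relations say that

$$\zeta_j=\sum_{i=0}^ja_iz_{j-i}$$

vanishes in $\mathbb{RP}^\infty$ (see Sinha, 2001, Theorem 2.10). For degree reasons, it already vanishes in $\mathbb{RP}^{2j+2}$. It is therefore a multiple of the attaching class of the $(2j+2)$-cell. Both have Hurewicz image $\pm2$ times the fundamental class, so they agree up to sign.

For $j<h$ we have $j\le2^l-2$, so every coefficient of $\zeta_j$ lies in $(v_0,\dots,v_{l-1})$. The attaching class is then zero in $P_l$-homology. Thus every class in $H_*(\mathbb{RP}^{2h};\mathbb F_2)$ lifts to $P_l$-homology. We take $z_0,\dots,z_{h-1}$ as the lifts in odd degrees.

The Pontryagin ring $H_*(G_{l-1};\mathbb F_2)$ is generated by classes from $\mathbb{RP}^{2h}$ (Hatcher, 2002, Section 3.D), and the map $P_l\to H\mathbb F_2$ preserves products. So $(P_l)_*(G_{l-1})$ surjects onto mod $2$ homology. Its Atiyah–Hirzebruch spectral sequence therefore collapses, and products of the chosen lifts generate it over $MU_*$. A product of odd degree contains some $z_j$ with $j<h$. By bilinearity, it suffices to show that $v_lz_j=0$ in $(P_l)_*(\mathbb{RP}^{2h'})$.

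Since $j+2^l\le h'$, the relation $\zeta_{j+2^l-1}=0$ holds there. It reads

$$v_lz_j+\sum_{i=1}^ja_{2^l-1+i}\,z_{j-i}=0 .$$

Each coefficient in the sum has index below $2^{l+1}-1$, so it acts as a multiple of $v_l$. Induction on $j$ finishes the proof. □

### A.4 Divisibility for one atom and for many atoms

Fix an index $p\in\{1,\dots,r\}$ and a subset $J\subset\{0,\dots,m\}$. We define a sequence of Koszul rings $F_{-1}\to F_0\to F_1\to\cdots$.

The ring $F_{-1}$ has an inverted variable $\alpha$ of degree $-2$. For each $q\ne p$, it has a variable $u_q$ of degree $0$ and the equation $x_q=x_pu_q$. Define the degree-zero elements

$$\xi=\alpha^{-1}x_p,\qquad \bar v_l=\alpha^{2^l-1}v_l,\qquad\theta_{-1}=\xi .$$

To form $F_l$, adjoin a variable $y_l$ of degree $0$ and one equation, and define $\theta_l$, as follows:

$$\begin{cases}\theta_{l-1}=\bar v_l\,y_l,\quad \theta_l:=\bar v_l&\text{if }l\in J,\\ \bar v_l=\theta_{l-1}\,y_l,\quad\theta_l:=\theta_{l-1}&\text{if }l\notin J.\end{cases}\tag{4}$$

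When $l>m$, also impose those equations $b_i=0$ with $i\le l$ that are not yet present.

In $\mathcal O_{F_l}$, the element $\theta_l$ divides $x_1,\dots,x_r$ and $v_0,\dots,v_l$. Moreover $\xi=\theta_ls_l$, where $s_l=\prod_{i\in J,\,i\le l}y_i$. For $l\ge m$, the elements $\theta_l$ and $s_l$ do not depend on $l$, and we call them $\theta$ and $s$.

Modulo $\theta_l$, the equation (4) kills whichever of $\theta_{l-1}$ and $\bar v_l$ was not chosen as $\theta_l$. Elements congruent modulo the other equations act by homotopic maps and have equivalent cofibers. Induction therefore gives equivalences of modules

$$F_l/\theta_l\simeq\Lambda_l/(x_1,\dots,x_r,v_0,\dots,v_l)\qquad(-1\le l\le m),\tag{5}$$

where $\Lambda_l$ is the algebra on the variables of $F_l$.

**Lemma 9 (One atom).** *The class $\gamma$ is divisible by $\xi s$ over $F_m$.*

*Proof.* Let $\iota:T\to G$ be the inclusion. Let $\iota':T\to\mathrm{SO}(2)\subset G$ send $(t_1,\dots,t_r)$ to $t_1\cdots t_r$. Write $G_l'$ for $G_l$ with $T$ acting on the left through $\iota'$. We first show by induction that, for $-1\le l\le m$,

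$$e(G'_l)\text{ is divisible by }\xi s_l\text{ over }F_l.\tag{6}$$

The Euler class of a nonempty space is nonequivariantly null. So Lemma 7(c) gives the case $l=-1$.

Suppose that $e(G'_{l-1})=\xi s_{l-1}w$, with $w\in\pi^T_0(F_{l-1}\wedge\widetilde G'_{l-1})$. If $l\notin J$, mapping this equation forward proves (6). Let $l\in J$. By (3) and (5), the reduction of $w$ modulo $\theta_{l-1}$ is a polynomial in $\alpha^{\pm1}$ and the other variables, with coefficients in

$$\pi_{\rm even}(P_l\wedge\widetilde G_{l-1})=(P_l)_{\rm odd}(G_{l-1}).$$

This identification is natural in the $T$-space. By Lemma 8, after mapping to $F_{l-1}\wedge\widetilde G_l'$ we can write $\bar v_lw=\theta_{l-1}w'$. Over $F_l$, this becomes $\theta_l(w-y_lw')=0$. Since $\theta_l$ divides $\xi$, we get $\xi w=\xi y_lw'$. This proves (6).

We now return to the action through $\iota$. Put $F=F_m/(\xi s)$. For a $T$-space $Z$, the class $e(Z)$ is zero over $F$ exactly when the unit of $F$ lifts to $\pi^T_0(F\wedge Z_+)$. This property passes to targets of $T$-maps. Using the multiplication of $F$, it also passes to products of $T$-spaces.

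The space $G_m'$ has the property by (6). By Lemma 7(c), $e(T)$ is divisible by $\xi$ over $F_m$. So $e(T*T)=e(T)\wedge e(T)$ is divisible by $\xi^2=\theta\xi s$, and the join $T*T$ has the property too. It remains to find a $T$-map $(T*T)\times G_m'\to G$.

The coordinate circles of $T$ are conjugate in the connected group $G$. So there is a homotopy of maps $\varphi_t:T\to G$ from $\iota$ to $\iota'$. Define

$$(a,b,t,g)\longmapsto\iota(a)\,\varphi_t(a^{-1}b)\,\iota'(b)^{-1}g\qquad(a,b\in T,\ g\in G'_m).$$

This is equivariant. It is independent of $a$ at $t=0$ and of $b$ at $t=1$, so it is the required map. □

**Lemma 10 (Many atoms).** *For each power of two $k$, there is $L>m$ such that $\gamma^k$ is divisible by $\xi^{2k-1}$ over $F_L$.*

*Proof.* Let $w\in\pi_0^T(F_L\wedge A_k)$. We claim that $w^2$ becomes a multiple of $\theta$ over some $F_{L'}$.

Put $\bar F=H\mathbb F_2\otimes_{MU}F_L$ and $\bar\Lambda=H\mathbb F_2\otimes_{MU}\Lambda_L$, and forget the action. Every equation of $F_L$ has coefficients in the ideal generated by the $x_q$, $v_l$ and $b_i$. So it is zero in $\pi_*\bar\Lambda$. The homotopy of each factor $\bar\Lambda/f$ is therefore free over the central subring $\pi_*\bar\Lambda$, on the unit and one other class. Such an algebra is commutative. The ring $\pi_*\bar F$ is the tensor product of these algebras and has characteristic two, so it is commutative as well.

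By the Künneth formula, the image of $w$ in $\pi_0(\bar F\wedge A_k)$ has the form $\sum c_i\otimes\eta_i$, with $c_i\in\pi_*\bar F$ and $\eta_i\in H_*(A_k;\mathbb F_2)$. In its square, the mixed terms cancel in pairs, and the others vanish by (2).

Since $H\mathbb F_2$ is a colimit of finite quotients of $MU$, the underlying class of $w^2$ already vanishes modulo finitely many of the $v_l$ and $b_i$. For large $L'$, the element $\theta$ divides all of these in $\mathcal O_{F_{L'}}$. Lemma 7(c) proves the claim.

Starting from Lemma 9, repeated squaring now shows that $\gamma^k$ is divisible by $(\xi s)^k\theta^{k-1}=\xi^{2k-1}s$ over some $F_L$. □

### A.5 Removing the inverse of $\alpha$

Define $E_L$ in the same way as $F_L$, with two changes. The variable $\alpha$ is not inverted, and $\xi$ is a new variable of degree $0$, subject to $x_p=\alpha\xi$. Then $\mathcal O_{E_L}[\alpha^{-1}]\cong\mathcal O_{F_L}$.

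**Lemma 11 (Rescaling).** *Let $k\ge r$ and $L$ be as in Lemma 10. Then $\gamma^k$ is divisible by $\xi^{2k-1}\alpha^{k-r}$ over $E_L$.*

*Proof.* Let $E$ be either $E_L$ or $E'=E_L/\xi^{2k-1}$. The only variable of negative degree is $\alpha$. Exactly $r$ equations have degree $-2$, and the others have nonnegative degree. A quotient by an element of degree $-2$ lowers connectivity by at most one. So $E/\alpha\wedge A_k$ is $(2k-r)$-connective.

Every $x_q$ vanishes in $\mathcal O_{E/\alpha}$. By Lemma 7(a) and (3), the group $\pi_i^T(E/\alpha\wedge A_k)$ is a retract of the underlying group, and so it is zero for $i<2k-r$. Thus

$$\alpha:\pi^T_{i+2}(E\wedge A_k)\to\pi^T_i(E\wedge A_k)\quad\text{is bijective for }i<2k-r-1.\tag{7}$$

Next, we claim that

$$\pi^T_*(E'[\alpha^{-1}]\wedge A_k)=\pi^T_*(E'\wedge A_k)[\alpha^{-1}].$$

By (3), the corresponding statement holds for $E'/(x_1,\dots,x_r)$. It passes through finitely many extensions to $E'/(x_1^{2k-1},\dots,x_r^{2k-1})$. By Lemma 7(a), $E'$ is a $\Lambda$-linear retract of this module, which proves the claim.

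By Lemmas 10 and 7(b), $\gamma^k$ is zero over $E'[\alpha^{-1}]$. So a power of $\alpha$ kills it over $E'$. By (7), it is zero over $E'$. Hence $\gamma^k=\xi^{2k-1}w$ for some $w\in\pi_0^T(E_L\wedge A_k)$. By (7) again, $w$ is a multiple of $\alpha^{k-r}$. □

### A.6 Gluing the estimates

Put $M=2^{m+1}$. Fix a power of two $k\ge\max\{M,r\}$, and define the positive integer

$$N=(2-1/M)k-r .$$

Let $X\subset ET$ lie over the $(2N-2)$-skeleton of $BT=(\mathbb{CP}^\infty)^r$. Since $BT$ has only even cells, $W=\widetilde X$ is $2N$-connective. Writing $(-)^\vee$ for duals, there is a fiber sequence

$$W^\vee\to S\to Q,\qquad Q=(\Sigma^\infty X_+)^\vee .$$

Let $\kappa:S\to C=Q\wedge A_k$ be induced by $\gamma^k$, and let $\nu:V\to S$ be the fiber of $\kappa$. Let $C_j$ be the cofiber of $\nu^{\wedge j}:V^{\wedge j}\to S$. It has a finite filtration with quotients $C\wedge V^{\wedge i}$ for $0\le i<j$.

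Write $\tau=e(T):S\to U=\widetilde T$. An object $Y$ has *exponent at most $e$* if $Y\wedge\tau^{\wedge e}$ is null. For $MU$-modules, we require it to be null as a module map. Such a bound is preserved by sums, retracts and smash products with any object.

Exponents are subadditive in a cofiber sequence $Y'\to Y\to Y''$. Indeed, if $Y''$ has exponent at most $e$, then $Y\wedge\tau^{\wedge e}$ lifts to $Y'\wedge U^{\wedge e}$.

The spectrum $\Sigma^\infty T_+$ has exponent at most one, because $\tau$ is nonequivariantly null. The spectrum $Q$ is a finite extension of suspensions of $(\Sigma^\infty T_+)^\vee\simeq\Sigma^{-r}\Sigma^\infty T_+$. So $Q$ has finite exponent.

**Proposition 12 (A uniform exponent).** *The exponent of $BP\wedge C_j$ is bounded independently of $j$.*

*Proof.* Let $\mathcal I$ be the class of $MU$-modules $Y$ with $T$-action such that $Y\wedge C_j$ has exponent bounded independently of $j$. This class is closed under suspensions, desuspensions, cofibers and retracts. It is also closed under tensor products over $MU$ with arbitrary modules.

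*Step 1: If $\gamma^k$ is divisible by some $x_p^N$ over a Koszul ring $E$, then $E\in\mathcal I$.*

The class $x_p^N$ is zero in $\pi^T_*(MU\wedge Q)$, which is the cobordism ring of the $(2N-2)$-skeleton. Hence $\kappa$ is zero over $E$. Since $E$ has a unital product, $E\wedge\kappa$ is null and $E\wedge\nu$ is split surjective. The filtration of $C_j$ therefore splits:

$$E\wedge C_j\simeq\bigoplus_{i<j}E\wedge Q\wedge A_k\wedge V^{\wedge i}.$$

The exponent of this sum is at most that of $Q$.

*Step 2: Refinements.*

Call a Koszul ring $E$ *essential* if $BP\otimes_{MU}E\notin\mathcal I$. Each of the following operations produces an essential ring from an essential ring.

1. Adjoin an inverted variable, or adjoin a variable $\rho$ with an equation $\rho^M=c$ of degree zero. In both cases $E$ is a module retract of the new ring.
2. Impose $b_i=0$. Since $b_i$ acts on $BP$ by a null map, $BP\otimes_{MU}E$ is a retract of $BP\otimes_{MU}E/b_i$.
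3. Given $c$ and $c'$ of equal degree, make one divide the other, by passing to a suitable one of $E^+=E[y]/(cy-c')$ and $E^-=E[y^{-1}]/(c-c'y^{-1})$.

To justify the third operation, consider the maps

$$yE[y]\oplus E[y^{-1}]\to E[y^{\pm1}],\qquad E[y]\oplus E[y^{-1}]\to E[y^{\pm1}].$$

The first is an equivalence, and the second has fiber $E$. Multiplication by $c-c'y^{-1}$ maps a suspension of the first to the second. Taking cofibers gives a fiber sequence

$$E\to E^+\oplus E^-\to E^+[y^{-1}].$$

The ring $E^+$ acts unitally on the last term, which is therefore a retract of $E^+\otimes_{MU}E^+[y^{-1}]$. So if neither $E^+$ nor $E^-$ is essential, then $E$ is not essential.

*Step 3: A contradiction.*

Suppose that $BP\notin\mathcal I$, so that $MU$ is essential. We refine it as follows, keeping it essential throughout.

Adjoin an inverted variable $\omega$ of degree $-2$. By repeated comparisons, arrange that some $x_p$ divides every $x_q$. Adjoin $\rho$ with $\rho^M=\omega^{-1}x_p$, and put

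$$\alpha=\omega\rho,\qquad\xi=\rho^{M-1},\qquad \bar v_l=\alpha^{2^l-1}v_l .$$

Then $x_p=\alpha\xi$. Starting from $\theta_{-1}=\xi$, compare $\theta_{l-1}$ with $\bar v_l$ for $l=0,\dots,m$, and let $\theta_l$ be the one that is made to divide the other. This determines a set $J$ as in (4). For $l>m$ we have $2^l-1\ge M-1$. So $\bar v_l$ is already a multiple of $\xi$, and hence of $\theta_m$. Take $L$ from Lemma 10 for these $p$ and $J$, and impose $b_i=0$ for $i\le L$.

The resulting essential ring $E$ admits a map of graded $R$-algebras $\mathcal O_{E_L}\to\mathcal O_E$. By Lemmas 11 and 7(b), $\gamma^k$ is divisible over $E$ by $\rho$ to the power

$$(M-1)(2k-1)+k-r=MN+(M-1)(r-1)\ge MN .$$

It is therefore divisible by $x_p^N$. Step 1 gives $E\in\mathcal I$, so $BP\otimes_{MU}E\in\mathcal I$. This contradicts the fact that $E$ is essential. □

### A.7 From cobordism to stable homotopy

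We use the nilpotence theorem in the following form, due to Hopkins and Smith (Mathew, 2018, Theorem 3.30).

*There is a function $\psi(i)=o(i)$ such that, for every connective $2$-local spectrum $Y$, each class in $\pi_iY$ of $MU$-Adams filtration at least $\psi(i)$ is zero.*

A composite of $\ell$ maps, each null after smashing with $MU$, has filtration at least $\ell$. Since $MU$ is a sum of suspensions of $BP$, it is enough that each map be null after smashing with $BP$.

*Proof of Theorem 5.* Keep the notation of Appendix A.6, and let $e$ be the bound in Proposition 12. For $j\ge1$ and $\ell\ge0$, put

$$Y_{j,\ell}=(C_j\wedge U^{\wedge e\ell})^{hT}.$$

The spectrum $C_j\wedge U^{\wedge e\ell}$ is a finite extension of induced spectra $T_+\wedge Y$. On such spectra, the natural norm map $\Sigma^r(-)_{hT}\to(-)^{hT}$ is an equivalence (Klein, 2001). Homotopy orbits preserve connectivity and commute with smashing with $BP$. This has two consequences.

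First, $V$ is bounded below and $U$ is connective. So $Y_{j,\ell}$ is $(-cj)$-connective, for a positive integer $c$ independent of $j$ and $\ell$. Second, by Proposition 12, the map $Y_{j,\ell}\to Y_{j,\ell+1}$ induced by $\tau^{\wedge e}$ is null after smashing with $BP$.

By the nilpotence theorem, the class of $S\to C_j$ in $\pi_0Y_{j,0}$ maps to zero in $\pi_0Y_{j,\ell}$ for $\ell=\psi(cj)=o(j)$. For this $\ell$, the map $\tau^{\wedge e\ell}$ lifts to

$$S\to V^{\wedge j}\wedge U^{\wedge e\ell}.$$

By the definition of $V$, the composite $\gamma^k\circ\nu$ lifts to $W^\vee\wedge A_k$. The inclusion $T\subset G$ gives a map $U\to A_1$ that carries $\tau$ to $\gamma$. Put $k'=kj+e\ell$. Multiplying these maps shows that $\gamma^{k'}$ lifts to $(W^\vee)^{\wedge j}\wedge A_{k'}$. By duality, it factors as

$$S\to W^{\wedge j}\to A_{k'} .$$

The spectrum $W^{\wedge j}$ is $2Nj$-connective. Hence $\gamma^{k'}$ vanishes $2$-locally on the $(2Nj-1)$-skeleton of $BT$. Since $2Nj-1<4k'$, Appendix A.1 shows that it vanishes there integrally. Finally,

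$$\lim_{j\to\infty}\frac{2Nj-1}{k'}=\frac{2N}{k}=\lambda_d-\frac{2r}{k}.$$

Given $\lambda<\lambda_d$, choose $k$ so that this limit exceeds $\lambda$. Every sufficiently large $j$ then gives a value $k'$ with the required property. □
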